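\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Bounding the Loss in Vertex-Based Minkowski Sum Approximations of Storage Flexibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint flexibility of a fleet of energy storages over $d$ time periods is a Minkowski sum of polytopes. \"Ozt\"urk et al.\ proved that $2^d$ vertices of this sum arise when all devices follow a common sequence of charge and discharge commands. The convex hull of these vertices is thus an inner approximation, but their theorem does not say how much flexibility is lost. We prove a reverse inclusion. If the storage durations differ by a factor of at most $\Lambda$, then the hull, dilated by $O(\log 2\Lambda)$ and translated, contains the Minkowski sum. One can always take $\Lambda\le d$. The bound is independent of the number of devices, their initial states, and their self-discharge factors. It requires only that each device has comparable charging and discharging rates and needs a few periods to fill. For lossless storages with symmetric rates, we show that the worst-case factor is $\Theta(\log\Lambda/\log\log\Lambda)$. Finally, $\Theta(\log\Lambda)$ separately commanded groups are sufficient, and in the worst case necessary, for a constant factor.
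\end{abstract}

\begin{IEEEkeywords}
energy storage, flexibility aggregation, Minkowski sum, vertex-based approximation, approximation guarantee
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{B}{atteries} and thermal loads become useful to a grid operator once many of them can be scheduled as a single unit. An aggregator therefore needs to know which total power profiles its devices can deliver. These profiles form the Minkowski sum of the individual flexibility polytopes. Such sums are hard to compute in general~\cite{tiwary}, so aggregators work with approximations. Any profile that an approximation omits is flexibility that cannot be offered.

Known descriptions of the sum are exact, outer, or inner. Exact ones are available for lossless storages, through exponentially many inequalities~\cite{wen} and through generalized polymatroids~\cite{mla}. With self-discharge, the latter approach yields inner approximations~\cite{ma}. Outer approximations~\cite{barot} may contain infeasible profiles. Inner approximations have been built from virtual batteries and homothets~\cite{hao,zhao}, zonotopes~\cite{mueller}, affine images~\cite{altaha}, deformed polytopes~\cite{xu}, and sampled support points~\cite{zhai}. Their accuracy is mostly assessed instance by instance. Worst-case guarantees are known for a different kind of representation, in which a sum of centrally symmetric bodies is replaced by a few reweighted summands~\cite{jlls}.

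Our starting point is the work of \"Ozt\"urk, Faulwasser, Worthmann, Prei{\ss}inger, and Rheinberger~\cite{source}, see also~\cite{towards}. In each period, either all devices charge as much as they can or all discharge as much as they can. By \cite[Thm.~1]{source}, the $2^d$ resulting profiles are vertices of the Minkowski sum $\cM$, so their convex hull $\cA$ lies in $\cM$. The method compared favorably with ten others in simulations. However, $\cA$ is shown there to be exact only for cuboids, and we know of no general bound on the gap between $\cA$ and $\cM$.

This paper makes three contributions. First, for energy storages we strengthen \cite[Thm.~1]{source} to
\[
\cA\subseteq\cM\subseteq z+\rho\cA,\qquad \rho=O(\log 2\Lambda),
\]
where $\Lambda$ bounds the ratio of the storage durations. Every device may have its own self-discharge factor. Second, for lossless storages with symmetric rates we determine the worst-case order of $\rho$, which is $\log\Lambda/\log\log\Lambda$. Third, we determine the order of the number of separately commanded groups needed for a constant factor.

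Two classical ideas enter the proofs. A lossless storage that follows commands is a stop operator of hysteresis theory. Section~\ref{sec:lossless} uses the Lipschitz and wiping-out properties of this operator~\cite{bs}, which we reprove in the form needed. Our splitting of a profile into time scales is a variant of the Littlewood--Paley decomposition~\cite{fjw}, with kernels supplied by the response of the fleet itself.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:main} gives the general bound. Section~\ref{sec:lossless} sharpens it for lossless storages, and Section~\ref{sec:lower} provides the matching lower bound. Section~\ref{sec:groups} treats groups, and Section~\ref{sec:concl} concludes.

\textbf{Notation}: We write $\|\cdot\|$ for the maximum norm, $e_s$ for the $s$-th unit vector, and $a^+:=\max\{a,0\}$. The delay $T$ on $\RR^d$ is $Tx:=(0,x_1,\dots,x_{d-1})^\top$, and $D:=I-T$. For a finite sequence $\psi=(\psi_0,\dots,\psi_\ell)$, let $\psi(T):=\sum_r\psi_rT^r$. If the $\psi_r$ are nonnegative and sum to one, then $\psi(T)$ is an \emph{averaging of range $\ell$}. Averagings commute and do not increase $\|\cdot\|$. Sign sequences are written as words, e.g., ${+}^2{-}=(1,1,-1)$. Words longer than $d$ are truncated.

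\section{Preliminaries}\label{sec:prelim}
Storage $i\in\{1,\dots,n\}$ has rates $p_i,q_i>0$, a capacity $E_i$, a self-discharge factor $\alpha_i\in(0,1]$, and an initial state $S_{i,0}\in[0,E_i]$. Its flexibility $\cB_i$ is the set of all $x\in\RR^d$ with
\begin{equation}\label{eq:model}
-q_i\le x_t\le p_i,\qquad S_{i,t}:=\alpha_iS_{i,t-1}+x_t\in[0,E_i]
\end{equation}
for $t=1,\dots,d$. We set $\cM:=\cB_1+\dots+\cB_n$. This is the storage model of~\cite{source} with unrestricted final energy, after the substitutions $S\mapsto S-\underline S$ and $x\mapsto x\Delta t-(1-\alpha)\underline S$. Throughout, the following holds for some integer $\kappa\ge1$.

\begin{assumption}[Comparable rates]\label{as:1}
For all $i$, we have $p_i\le\kappa q_i$ and $q_i\le\kappa p_i$.
\end{assumption}
\begin{assumption}[Time resolution]\label{as:2}
For all $i$, we have $E_i\ge(\kappa+2)p_i$.
\end{assumption}

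Neither assumption relates different devices to each other. The letter $C$ denotes positive constants that depend only on $\kappa$ and may change from line to line.

\begin{definition}[Extreme actions~\cite{source}]
For $j\in\{-1,1\}^d$, the extreme action $y_i^j\in\cB_i$ is defined recursively by
\begin{equation}\label{eq:action}
y^j_{i,t}:=\begin{cases}\min\{p_i,\,E_i-\alpha_iS_{i,t-1}\}&\text{if }j_t=1,\\ -\min\{q_i,\,\alpha_iS_{i,t-1}\}&\text{if }j_t=-1.\end{cases}
\end{equation}
Further, $v^j:=\sum_iy^j_i$ and $\cA:=\operatorname{Conv}\{v^j:j\in\{-1,1\}^d\}$.
\end{definition}

A feasible initial segment of \eqref{eq:model} stays feasible when it is continued by zeros, and also when it is continued by some nonzero entry followed by zeros. These are the hypotheses of \cite[Thm.~1]{source}, so every $v^j$ is a vertex of $\cM$.

\begin{definition}[Approximation factor]
The \emph{cost} of a set $\cX\subset\RR^d$ is
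\[
\gamma(\cX):=\inf\{\lambda\ge0:\cX\subseteq z+\lambda\cA\text{ for some }z\in\RR^d\}.
\]
The approximation factor of the fleet is $\rho:=\gamma(\cM)$.
\end{definition}

The cost is monotone, translation invariant, positively homogeneous, and subadditive under Minkowski sums. The range of any linear objective over $\cA$ is at least $1/\rho$ times its range over $\cM$.

The hypotheses of \cite[Thm.~1]{source} alone allow no bound on $\rho$. They hold for the polygon $|x_1|\le1$, $|x_1|+|x_2|\le1+\delta$, whose extreme actions $(\pm1,\pm\delta)$ give $\rho>1/\delta$. A guarantee therefore has to use the storage dynamics.

The \emph{duration} of storage $i$ is $\tau_i:=\min\{d,E_i/p_i\}$. Let $\tau_{\min}$ and $\tau_{\max}$ be the extreme durations. The fleet has \emph{spread at most} $\Lambda$ if $\tau_{\max}\le\Lambda\tau_{\min}$. Every fleet has spread at most $d$. The rates and capacities of the benchmark in~\cite{source} admit $\kappa=\Lambda=2$.

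\section{Main Results}\label{sec:main}
The mean of $v^j$ over a random word $j$ lies in $\cA$. We design random words that reproduce a given profile one time scale at a time. All lemmas and propositions are proved in the Appendix.

Let $\varepsilon_i:=1-\alpha_i$, and call storage $i$ \emph{regular} if $(\kappa+2)\varepsilon_iE_i\le p_i$. Define
\[
\beta:=\sum_{i=1}^n\min\{p_i,\varepsilon_iE_i\},\quad
\Phi(m):=\!\!\sum_{i\text{ regular}}\!\!\min\{mp_i,E_i\}.
\]
The function $\Phi$ carries the same information as the E-p curve~\cite{evans} of a fully charged lossless fleet. It is nondecreasing, and $\Phi(\lambda m)\le\lambda\Phi(m)$ for $\lambda\ge1$. Put $P:=\Phi(1)$ and
\[
\cH:=\{U\in\RR^d:\|U-T^mU\|\le\Phi(m)\text{ for all }m\in\mathbb N\}.
\]
We write $x\simeq x'$ if $\|x-x'\|\le C\beta$.

\begin{lemma}\label{lem:box}
The following holds:
\begin{enumerate}
\item $\gamma([-\beta,\beta]^d)\le2$.
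\item Every feasible total profile of the storages that are not regular is $\simeq0$.
\item Every $x\in\cM$ satisfies $x\simeq2\kappa DU$ for some $U\in\cH$.
\end{enumerate}
\end{lemma}

Errors of order $\beta$ thus have bounded cost. In particular, $\gamma(\cX)\le C$ whenever there is a fixed $z$ such that each $x\in\cX$ satisfies $x\simeq a-z$ for some $a\in\cA$. Moreover,
\begin{equation}\label{eq:reduce}
\rho\le C+2\kappa\,\gamma(D\cH).
\end{equation}
If no storage is regular, then $\cH=\{0\}$ and $\rho\le C$. From now on we assume $P>0$.

\begin{lemma}\label{lem:split}
Let $K\ge0$, and let $\sigma_1,\dots,\sigma_K$ be averagings of ranges $\ell_1,\dots,\ell_K$. Every $U\in\cH$ can be written as
\[
U=f_0+\sigma_1f_1+\dots+\sigma_Kf_K
\]
with $f_0,\dots,f_K\in2\cH$, $\|f_l\|\le\Phi(\ell_{l+1})$ for $l<K$, and $\|f_K\|\le\Phi(\tau_{\max})$.
\end{lemma}

The lemma allows kernels of any shape. This matters because the shape will be dictated by the fleet. To obtain a response that hardly depends on the initial states, we use the following words.

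\begin{definition}[Frames]
Let $\omega\in\{1,2\kappa\}$, $B:=(\kappa+1)\omega+2$, and $L:=(2\kappa+1)B+\omega$. A \emph{frame} of type $\omega$ and size $m\in\mathbb N$ is a word
\begin{equation}\label{eq:frame}
{-}^{(2\kappa B+1)m-r}\;{+}^{(B-2)m+r}\;W
\end{equation}
of length $Lm$. Here $r$ is uniformly distributed on $\{0,\dots,m-1\}$, and the \emph{window} $W$ consists of $m$ plus signs and $\omega m$ minus signs. A \emph{schedule} places finitely many disjoint frames of one type at fixed positions, with nondecreasing sizes and independent values of $r$. All other signs are minus.
\end{definition}

\begin{lemma}\label{lem:frame}
Let a regular storage $i$ satisfy $E_i\ge(Bm-1)p_i$ for all sizes $m$ in a schedule. Let $j$ and $j'$ arise from this schedule with the same values of $r$ and two fixed choices of the windows. Then all actions in the windows equal $p_i$ or $-q_i$, and
\[
\bigl\|\EE(y_i^j-y_i^{j'})-\tfrac12(p_i+q_i)(j-j')\bigr\|\le C\varepsilon_iE_i.
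\]
\end{lemma}

Note that $j-j'$ is deterministic. The lemma says that a sufficiently large storage responds linearly to the windows. This settles all time scales below $\tau_{\min}$ at once. Let
\begin{align*}
m_0&:=\max\{1,\lfloor\tau_{\min}/(\kappa+3)\rfloor\},\\
\cF&:=\{f\in\RR^d:\|Df\|\le P,\ \|f\|\le m_0P\}.
\end{align*}

\begin{proposition}\label{prop:short}
It holds that $\gamma(D\cF)\le C$.
\end{proposition}

On longer time scales some storages saturate. Their response is then no longer a copy of the command, but it can still be turned into an averaging.

\begin{proposition}\label{prop:one}
For every $m\in\mathbb N$, there is an averaging $\sigma$ of range at most $Cm$ such that
\[
\gamma(\{D\sigma f:\|f\|\le\Phi(m)\})\le C.
\]
\end{proposition}

Summing over dyadic scales gives our first result.

\begin{theorem}[Extreme actions approximate the sum]\label{thm:general}
Let a fleet of spread at most $\Lambda$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}. Then there is a $z\in\RR^d$ with
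\[
\cA\subseteq\cM\subseteq z+C\ln(2\Lambda)\,\cA,
\]
where $C$ depends only on $\kappa$. In particular, $\rho\le C\ln(2d)$.
\end{theorem}

\begin{proof}
We have $1\le\tau_{\max}/m_0\le2(\kappa+3)\Lambda$. Put $m_l:=2^lm_0$ and $K:=\lceil\log_2(\tau_{\max}/m_0)\rceil$. Let $\sigma_l$ be the averaging of Proposition~\ref{prop:one} for $m=m_l$, and decompose $U\in\cH$ by Lemma~\ref{lem:split}. Then $\|f_l\|\le C\Phi(m_l)$ for $0\le l\le K$. Since $\Phi(m_0)\le m_0P$ and $f_0\in2\cH$, we have $f_0\in C\cF$. Hence
\[
D\cH\subseteq C\,D\cF+C\sum_{l=1}^K\{D\sigma_lf:\|f\|\le\Phi(m_l)\}.
\]
Propositions~\ref{prop:short} and~\ref{prop:one} give $\gamma(D\cH)\le C(K+1)$, and \eqref{eq:reduce} completes the proof.
\end{proof}

For fixed $\kappa$ and bounded spread, the factor is thus bounded, however large the fleet and however long the horizon.

\section{Application to Lossless Energy Storage}\label{sec:lossless}
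In this section, $\alpha_i=1$, $p_i=q_i$, and $E_i\ge3p_i$ for all $i$. We call such a fleet \emph{ideal}. Its initial states are arbitrary. We take $\kappa=1$, so that $C$ is an absolute constant.

The proof of Theorem~\ref{thm:general} pays separately for each scale. An ideal fleet, however, can hold its charge by alternating the two commands. A slow profile can then be produced by short bursts, and the time between the bursts remains available for faster scales.

\begin{proposition}\label{prop:many}
Consider an ideal fleet and integers $K\ge1$ and $R\ge6K$. For $l=1,\dots,K$, let $m_l$ be a positive multiple of $Rm_{l-1}$ with $\Phi(m_l)\ge2\Phi(m_{l-1})$. Then there are averagings $\sigma_l$ of range $5m_l$ such that
\[
\gamma\Bigl(\Bigl\{\sum_{l=1}^KD\sigma_lf_l:f_l\in\cH,\ \|f_l\|\le R\Phi(m_l)\Bigr\}\Bigr)\le CR.
\]
\end{proposition}

\begin{theorem}[Ideal fleets]\label{thm:ideal}
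Let $\Lambda\ge3$. Every ideal fleet of spread at most $\Lambda$ satisfies
\[
\rho\le C\,\frac{\ln\Lambda}{\ln\ln\Lambda}.
\]
\end{theorem}

\begin{proof}
Let $R\ge6$ be the least integer with $R^{R/6}\ge8\Lambda$. Then $R\le C\ln\Lambda/\ln\ln\Lambda$ and $\tau_{\max}/m_0\le R^{R/6}$.

We choose the scales recursively, starting from $m_0$. If $\Phi(\tau_{\max})\le R\Phi(m_l)$, we stop and set $K:=l$. Otherwise $\tau_{\max}>Rm_l$, and we let $m_{l+1}$ be the first of the numbers $Rm_l,2Rm_l,4Rm_l,\dots$ at which $\Phi$ is at least $2\Phi(m_l)$. Such a number exists because $\Phi(\tau_{\max})>2\Phi(m_l)$. By minimality,
\[
\Phi(m_{l+1})\le\max\{R,4\}\,\Phi(m_l)=R\Phi(m_l).
\]
Whenever $m_{l+1}$ is defined, we have $\tau_{\max}>R^{l+1}m_0$. The process therefore stops with $K\le R/6$.

Apply Lemma~\ref{lem:split} with the averagings of Proposition~\ref{prop:many}, or with none if $K=0$. It gives $f_l\in2\cH$ and $\|f_l\|\le5R\Phi(m_l)$ for $0\le l\le K$. In particular, $f_0\in5R\cF$. Propositions~\ref{prop:short} and~\ref{prop:many} yield $\gamma(D\cH)\le CR$, and \eqref{eq:reduce} gives the claim.
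\end{proof}

\section{Worst-Case Results}\label{sec:lower}
We now show that the order in Theorem~\ref{thm:ideal} is optimal. For later use, we allow the fleet to be partitioned into $G$ groups, each with its own word. Let $\cA_1,\dots,\cA_G$ be the hulls of the summed extreme actions of the groups.

\begin{proposition}\label{prop:lower}
Let $K\ge1$ and $a\ge2$ be integers, let $R\ge2a$ be even, and let $d\ge2R^K$. Consider the ideal fleet with
\[
p_k=a^{-k},\quad E_k=2R^kp_k,\quad S_{k,0}=E_k/2,\quad k=1,\dots,K.
\]
If $\cM$ lies in a translate of $\lambda(\cA_1+\dots+\cA_G)$ for some partition, then
\[
K/\lambda\le G(1-1/a)^{-2}+6Ka/R.
\]
\end{proposition}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $d\ge\Lambda$, there is an ideal fleet of spread at most $\Lambda$ with
\[
\rho\ge(1-o(1))\frac{\ln\Lambda}{\ln\ln\Lambda}\qquad(\Lambda\to\infty).
\]
\end{theorem}

\begin{proof}
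Apply Proposition~\ref{prop:lower} with $G=1$, $a=\lceil\ln\ln\Lambda\rceil$, $R=2a^2\lceil\ln\Lambda\rceil$, and $K=\lfloor\ln(\Lambda/2)/\ln R\rfloor$. All durations are at most $2R^K\le\Lambda$. Since $6Ka/R\le3/a$, we obtain $\rho\ge(1-o(1))K$. Finally, $\ln R=(1+o(1))\ln\ln\Lambda$.
\end{proof}

By Theorems~\ref{thm:ideal} and~\ref{thm:lower}, the largest approximation factor of an ideal fleet over $d$ periods is $\Theta(\log d/\log\log d)$.

These results also bound the Unused Potential Ratio (UPR) of~\cite{source}, which is the fraction of the optimal improvement over $x=0$ that is lost by optimizing over $\cA$. For an ideal fleet that starts half full, $\cA$ and $\cM$ are symmetric about the origin, and hence $\cM\subseteq\rho\cA$. Dividing an optimal profile by $\rho$ shows that the UPR of every convex objective is at most $1-1/\rho$. Conversely, with the parameters of Theorem~\ref{thm:lower}, the linear objective in the proof of Proposition~\ref{prop:lower} has a UPR tending to $100\,\%$, even though all $2^d$ vertices are used.

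\section{Grouping and Disaggregation}\label{sec:groups}
The growth of the approximation factor disappears if devices of very different durations receive different words.

\begin{theorem}[Groups]\label{thm:groups}
Let a fleet of spread at most $\Lambda$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}. It has a partition into $G\le1+\log_2\Lambda$ groups such that, for some $z$,
\[
\cA_1+\dots+\cA_G\subseteq\cM\subseteq z+C(\cA_1+\dots+\cA_G).
\]
Conversely, fix $\lambda\ge1$. For large $\Lambda$ and $d\ge\Lambda$, there is an ideal fleet of spread at most $\Lambda$ for which the factor $\lambda$ requires $G=\Omega(\log\Lambda)$ groups.
\end{theorem}

\begin{proof}
Group the devices by the value of $\lfloor\log_2(\tau_i/\tau_{\min})\rfloor$. Each group has spread at most $2$. Adding the inclusions of Theorem~\ref{thm:general} proves the first claim. For the second, apply Proposition~\ref{prop:lower} with $a=2$, $R=2\lceil12\lambda\rceil$, and $K=\lfloor\ln(\Lambda/2)/\ln R\rfloor$. This gives $K/\lambda\le4G+K/(2\lambda)$, that is, $G\ge K/(8\lambda)$.
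\end{proof}

The disaggregation method of~\cite{source} carries over. A profile is specified by one set of convex weights per group, and each device applies the weights of its group to its own extreme actions.

\section{Conclusions}\label{sec:concl}
For storage fleets, the vertices generated by extreme actions approximate the whole Minkowski sum up to a factor that is logarithmic in the spread of the durations. For ideal fleets the exact worst-case order is $\log\Lambda/\log\log\Lambda$, and grouping by duration makes the factor constant.

Several questions remain open. With self-discharge or asymmetric rates, our upper and lower bounds differ by a factor of order $\log\log\Lambda$. Our constants are large and have not been optimized, so the theorems describe growth rates and do not predict the percentages seen in benchmarks. The upper bounds concern the hull of all $2^d$ vertices. They cover neither the random subsets of vertices nor the final energy constraints that are also considered in~\cite{source}.

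\appendices
\section{Proof of Lemma \ref{lem:box}}
\begin{proof}
1) By \eqref{eq:action}, we have $v^j_t\ge\beta$ if $j_t=1$, and $v^j_t\le0$ if $j_t=-1$. Given $c\in\RR^d$, choose $j_t=1$ exactly when $c_t>0$. Then $c^\top v^j\ge\beta\sum_tc_t^+$, which is the maximum of $c^\top x$ over $[0,\beta]^d$. Hence $[0,\beta]^d\subseteq\cA$.

2) If $i$ is not regular and $x\in\cB_i$, then $\|x\|\le\kappa p_i\le\kappa(\kappa+2)\min\{p_i,\varepsilon_iE_i\}$.

3) Let $i$ be regular, let $x\in\cB_i$, and put $u_t:=S_{i,t}-S_{i,0}$. Then $x_t-(Du)_t=\varepsilon_iS_{i,t-1}\in[0,\varepsilon_iE_i]$. Therefore $\|Du\|\le2\kappa p_i$ and $\|u-T^mu\|\le2\kappa\min\{mp_i,E_i\}$. Sum over the regular storages and use 2).
\end{proof}

\section{Proof of Lemma \ref{lem:split}}
\begin{proof}
Since $T^d=0$ and $\min\{dp_i,E_i\}=\tau_ip_i$, we have $\|U\|\le\Phi(d)\le\Phi(\tau_{\max})$. Let $\Pi_l:=\sigma_1\cdots\sigma_l$, with $\Pi_l:=I$ for $l\le0$. Put
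\[
f_l:=\Pi_{l-1}(I-\sigma_{l+1})U\quad(l<K),\qquad f_K:=\Pi_{K-1}U.
\]
With $\sigma_0:=I$, we get $\sigma_lf_l=(\Pi_l-\Pi_{l+1})U$ for $l<K$ and $\sigma_Kf_K=\Pi_KU$. These terms sum to $U$. The set $\cH$ is convex, symmetric, and invariant under $T$, so $f_l\in2\cH$. Finally, $(I-\sigma_{l+1})U$ is a convex combination of vectors $U-T^rU$ with $r\le\ell_{l+1}$, which gives the norm bounds.
\end{proof}

\section{Proof of Lemma \ref{lem:frame}}
\begin{proof}
We drop the index $i$. The \emph{active part} of a frame is what follows its leading run of minus signs.

\textit{Step 1: No saturation in active parts.} The leading run has at least $2\kappa Bm$ signs. It lowers the state by at least $2Bmp$ or to zero, so it ends in a state of at most $(E-2Bmp)^+$. The active part has at most $Bm-1$ plus signs, and $E\ge(Bm-1)p$. Hence each of them has the action $p$.

By regularity, each of these signs raises the state by at least $p(\kappa+1)/(\kappa+2)$. At the start of the window, the state is thus at least
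\[
\omega mp\,\frac{(\kappa+1)^2}{\kappa+2}=\omega m\Bigl(\kappa p+\frac{p}{\kappa+2}\Bigr)\ge\omega m(q+\varepsilon E).
\]
A minus sign lowers the state by at most $q+\varepsilon E$. Hence all $\omega m$ minus signs of the window have the action $-q$. Consequently,
\[
\zeta:=y^j-y^{j'}-\tfrac12(p+q)(j-j')
\]
vanishes on all active parts. It also vanishes before the first one.

\textit{Step 2: The states stay close.} Let $g_1\le g_2\le\dots$ be the frame sizes. The active part of frame $k-1$ adds at most $Bg_kp$ to the state. The leading run of frame $k$ removes $2Bg_kp$ or empties the storage. By induction, under either word, the state after this run is at most
\begin{equation}\label{eq:drain}
\bigl(E-Bp(g_1+\dots+g_k)\bigr)^+.
\end{equation}
A common sign does not increase the distance between two states. Two windows of size $g$ and length $w=(1+\omega)g$ both contain $g$ plus signs. By Step~1, they increase the distance by at most $(p+q)g(1-\alpha^w)\le C\varepsilon pg^2$.

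If \eqref{eq:drain} is zero, the distance at the end of frame $k$ is at most $C\varepsilon pg_k^2$, and $pg_k\le E$. Otherwise it is at most $C\varepsilon p(g_1^2+\dots+g_k^2)$, and $p(g_1+\dots+g_k)\le E$. In both cases it is at most $\delta:=C\varepsilon Eg_k$.

\textit{Step 3: Averaging over $r$.} Fix a period $t$ after the first frame. Let frame $k$ be the last one that ends before $t$, say in period $t-s$, with final states $X$ under $j$ and $X'$ under $j'$. If $t$ is not in an active part, then the signs in periods $t-s+1,\dots,t$ are minus. In that case $y_t^j=-F(X)$ and $y_t^{j'}=-F(X')$, where
\[
F(X):=\min\bigl\{q,\bigl(\alpha^sX-q(\alpha+\dots+\alpha^{s-1})\bigr)^+\bigr\}.
\]
Thus, in every case, $|\zeta_t|\le F(X+\delta)-F(X-\delta)$.

Condition on the earlier frames, and write $X=X_r$ as a function of the value $r$ of frame $k$. Raising $r$ by one turns the last sign of the leading run into a plus. This raises the state in that period by at least $p$. By Step~1, $X_{r+1}-X_r\ge\alpha^{Lg_k}p$. Since $\varepsilon\le p/(3E)\le1/(3g_k)$, the gaps are at least $(2/3)^Lp$.

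The derivative of $F$ equals $\alpha^s$ on an interval of length $q\alpha^{-s}$ and vanishes elsewhere. Hence $\sum_rF'(X_r+u)\le1+(3/2)^Lq/p\le C$ for almost all $u$. Integrating over $|u|\le\delta$ and dividing by $g_k$ gives $\EE|\zeta_t|\le C\delta/g_k\le C\varepsilon E$.
\end{proof}

\section{Proof of Proposition \ref{prop:short}}
\begin{proof}
We use frames of type $\omega=1$, so that $B=\kappa+3$. By Assumption~\ref{as:2} and the choice of $m_0$, Lemma~\ref{lem:frame} applies to all regular storages for all sizes up to $m_0$.

\textit{Step 1: Schedules.} Define
\[
t_0:=3L,\quad g_k:=\min\{m_0,\lfloor t_k/(3L)\rfloor\},\quad t_{k+1}:=t_k+g_k.
\]
For $k\ge1$ with $t_{k-1}<d$, let frame $k$ have size $g_k$, with its window on the periods $(t_{k-1},t_{k-1}+2g_k]$. The frame lies in $(t_k-Lg_k,t_k+2g_k]$, and hence at positive times.

Let $N:=3L+3$ and $\Delta:=t_{k+N}-t_k\ge Ng_k$. We have $g_{k+N}\le g_k+1+\Delta/(3L)$, so that
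\[
Lg_{k+N}+2g_k\le(2L+2)g_k+\Delta/3\le\Delta.
\]
Thus frame $k$ ends before frame $k+N$ begins. Each residue class of $k$ modulo $N$ therefore forms a schedule.

\textit{Step 2: Profiles that start late.} Let $f\in\cF$ vanish for $t\le t_1$, and extend it by $f_t:=f_d$ for $t>d$. Let $\phi_k$ be the piecewise linear function that is one at $t_k$ and zero at all other grid points. Then $f=\sum_kf\phi_k$ on $\{1,\dots,d\}$.

For $t\le t_{k+1}$ we have $t\le2t_{k-1}$, and hence $|f_t|\le P\min\{t,m_0\}\le12LPg_{k-1}$. The slopes of $\phi_k$ are at most $1/g_{k-1}$ in modulus. So the increments of $f\phi_k$ are at most $13LP$ in modulus. They are supported in window $k$ and sum to zero.

The vertices of $\{w\in[-1,1]^{2g_k}:\sum_tw_t=0\}$ are exactly the admissible windows. We can thus draw window $k$ at random, independently of the values $r$, with mean $D(f\phi_k)/(13LP)$. Fix a residue class, and compare this choice with fixed windows that do not depend on $f$. By Lemmas~\ref{lem:box} and~\ref{lem:frame},
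\[
\EE v^j-z\simeq\frac{\bar P}{13LP}\sum_{k\text{ in the class}}D(f\phi_k),
\]
where $z$ is independent of $f$ and $\bar P:=\sum_{i\text{ regular}}(p_i+q_i)/2\ge P/2$. Summing over the $N$ classes shows that the set of these vectors $Df$ has cost at most $C$.

\textit{Step 3: The first periods.} Note that $t_1=3L+1\le C$. Let $j^0$ consist of minus signs only. For $1\le s\le\min\{t_1,d\}$, let $j^s$ have a single plus sign, in period $s$. Let $u^s\in\RR^d$ be the state under $j^s$ minus the state under $j^0$, summed over the regular storages.

For one storage, the difference in period $s$ lies between $\min\{p_i,q_i,E_i\}$ and $p_i+q_i$, and it does not grow afterwards. Hence $u^s_t=0$ for $t<s$, $u^s_s\ge P/\kappa$, and $\|u^s\|\le(\kappa+1)P$. Moreover, $Du^s\simeq v^{j^s}-v^{j^0}$, so the segment between $\pm Du^s$ has cost at most $C$.

Any $f\in\cF$ satisfies $|f_t|\le t_1P$ for $t\le t_1$. Forward substitution gives numbers $|\lambda_s|\le C$ such that $f-\sum_s\lambda_su^s$ vanishes for $t\le t_1$. This remainder lies in $C\cF$, so Step~2 applies after scaling.
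\end{proof}

\section{Proof of Proposition \ref{prop:one}}
\begin{proof}
We use frames of type $\omega=2\kappa$, size $m$, and length $\ell:=Lm$, with the windows
\[
W^0:={-}^{\kappa m}({+}{-}^{\kappa})^m,\qquad W^1:={-}^{\kappa m}{+}^m{-}^{\kappa m}.
\]
Fix a regular storage and drop its index. Its \emph{twin} has the same $p,q,E$ and no self-discharge. Start the twin empty, and apply one frame followed by minus signs. Let $\psi_t$ be the state after $t+1$ periods with window $W^1$ minus that with window $W^0$, averaged over $r$. After the frame, both states reach zero within $\kappa Bm$ periods. So $\psi$ is supported in $[0,2\ell)$.

\textit{Step 1: The kernel is almost nonnegative.} Fix $r$. After the common prefix ${-}^{\kappa m}$ of the windows, the twin is in a state $S^*\le(E-mp)^+$. For $\xi\in\{0,1\}$, let $S^\xi_s$ be its state $s$ periods later under $W^\xi$. Let $X^\xi_s$ be the sum of the nominal steps, $p$ or $-q$, in these $s$ periods.

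We have $X^1_s\ge X^0_s$. Since $\kappa q\ge p$, we also have $X^0_s-X^0_{s'}\le p$ for $0\le s'\le s$. Considering the last visit to zero, if there is one, gives
\[
S^0_s\le\max\{S^*+X^0_s,\,p\}\le S^*+p.
\]
If $S^*=0$, this shows $S^0_s\le p$. If $S^*>0$, then $S^*\le E-mp$, so no plus sign is cut short and $S^1_s\ge S^*+X^1_s$. In both cases $S^1_s-S^0_s\ge-p$ for all $s$. In both cases also $S^1_s=S^*+\min\{sp,E\}$ for $s\le m$. Therefore $\psi_t+p\ge0$, and
\begin{equation}\label{eq:mass}
\sum_{t=0}^{2\ell-1}(\psi_t+p)\ge\sum_{s=1}^m\min\{sp,E\}\ge\frac m2\min\{mp,E\}.
\end{equation}

\textit{Step 2: The mean response.} Let $\lambda\in[0,1]^d$. Place frames back to back, the first one starting in a period drawn uniformly from $\{1,\dots,\ell\}$. Each period then starts a frame with probability $1/\ell$. In the word $j$, a frame starting in period $s\le d$ has the window $W^1$ with probability $\lambda_s$, and $W^0$ otherwise, independently of everything else. The word $j'$ has the same frames with $W^0$ throughout. We claim that
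\begin{equation}\label{eq:response}
\|\EE(y^j-y^{j'})-\ell^{-1}D\psi(T)\lambda\|\le C\varepsilon E.
\end{equation}

\textit{Case 1}: $E\ge(Bm-1)p$. By Lemma~\ref{lem:frame}, the twin does not saturate in the window. So the increments of $\psi$ equal $\frac12(p+q)(W^1-W^0)$ on the window and vanish elsewhere. Now \eqref{eq:response} follows from Lemma~\ref{lem:frame}, applied conditionally on the positions and the windows.

\textit{Case 2}: $E<(Bm-1)p$. The first $\kappa Bm$ signs of each frame empty both the storage and its twin. Cut the word at these points into pieces of length $\ell$. On a piece, let $\hat S$ and $\hat y$ denote the state and the action of the twin. Induction gives $S\le\hat S$, and then \eqref{eq:action} gives $y_t\ge\hat y_t$. Both devices begin and end the piece empty, so
\[
\sum_t|y_t-\hat y_t|=\varepsilon\sum_tS_{t-1}\le\varepsilon E\ell.
\]
Replacing $W^0$ by $W^1$ in the frame starting in period $s$ affects one piece only. It adds $\chi^r(T)e_s$ to the action, where the sequence $\chi^r$ depends only on the value $r$ of this frame. The mean of $\chi^r$ differs from the increment sequence of $\psi$ by at most $2\varepsilon E\ell$ in the $1$-norm. Summing over $s$ with the weights $\lambda_s/\ell$ proves \eqref{eq:response}.

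\textit{Step 3: Conclusion.} Let $\Psi$ be the sum of the sequences $\psi$ over the regular storages. The vector $\EE v^{j'}$ is independent of $\lambda$. By \eqref{eq:response} and Lemma~\ref{lem:box}, the set of all $\ell^{-1}D\Psi(T)\lambda$ with $\lambda\in[0,1]^d$ has cost at most $C$. By translation and scaling, the same holds for $\|\lambda\|\le1$.

Put $\tilde\Psi_t:=\Psi_t+P$ for $0\le t<2\ell$. For $\|\lambda\|\le1$, the vector $\ell^{-1}(\tilde\Psi-\Psi)(T)\lambda$ lies in $4\cF$. By Proposition~\ref{prop:short}, the cost bound therefore also holds for $\tilde\Psi$. By Step~1 and \eqref{eq:mass}, $\ell^{-1}\tilde\Psi(T)=\mu\sigma$ for an averaging $\sigma$ of range $2\ell$ and a number $\mu\ge\Phi(m)/(2L)$.
\end{proof}

\section{Proof of Proposition \ref{prop:many}}
\begin{proof}
\textit{Step 1: Idling.} Admit a third letter $0$ with action zero, and let $\cA'$ be the convex hull of the summed actions of all words in the three letters. Replace the zeros of such a word alternately by $+$ and $-$. The sums of the old and the new word over any interval then differ by at most one.

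Name the two words $j$ and $j'$ in either order, and let $S$ and $S'$ be the corresponding states of one storage. Suppose $S_t>S'_t$, and let $s<t$ be the last time with $S_s\le S'_s$. On $(s,t]$ we have $S>0$ and $S'<E$. Hence
\[
S_t-S'_t\le p\sum_{s<u\le t}(j_u-j'_u)\le p.
\]
So the summed states differ by at most $P$, and $\cA'\subseteq\cA+2D\cF$. Proposition~\ref{prop:short} gives $\gamma(\cA')\le C$.

\textit{Step 2: Nested blocks.} Let $M:=R-2$ and fix $h\in\{1,\dots,M\}$. A $0$-block consists of $2Rm_0$ zeros. For $l\ge1$, an $l$-block consists of $R$ cells of length $2m_l$, numbered from $0$ to $R-1$:
\begin{itemize}
\item Cell $0$ is ${+}^{m_l}{-}^{m_{l-1}}$, followed by zeros.
\item One of the cells $1$ and $1+h$ is ${-}^{m_l-m_{l-1}}$, followed by zeros, and the other contains only zeros. The block is \emph{early} if these minus signs are in cell $1$, and \emph{late} otherwise.
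\item The remaining $R-3$ cells are filled with $(l-1)$-blocks.
\end{itemize}
The signs in the cells $0$, $1$, and $1+h$ are the block's \emph{own} signs. For one storage, put $\nu(u):=\min\{up,E\}-\min\{(u-1)p,E\}$. We claim that an $l$-block with $l\ge1$, started in the state $S$, has the following properties:
\begin{enumerate}
\item[(a)] Its $u$-th own minus sign has the action $-\nu(u)$.
\item[(b)] It ends in the state $\min\{S,(E-m_lp)^+\}$.
\item[(c)] Its $(l-1)$-blocks start in states of at most $(E-m_{l-1}p)^+$.
\item[(d)] If $S\le(E-m_lp)^+$, its $u$-th own plus sign has the action $\nu(u)$.
\end{enumerate}

Property (d) holds because either $S=0$ or $S+m_lp\le E$. For the others, we use induction on $l$. After the own plus signs, the state is $S^\uparrow:=\min\{E,S+m_lp\}$. After cell $0$ it is at most $(E-m_{l-1}p)^+$. An $(l-1)$-block started in such a state returns to it. This is trivial for $l=1$ and follows from (b) otherwise. So (c) holds, and the state after $u\le m_l$ own minus signs is
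\[
(S^\uparrow-up)^+=S^\uparrow-\min\{up,E\}.
\]
This gives (a), and $u=m_l$ gives (b).

Now consider any concatenation of zeros and blocks. By (b), the outermost blocks start in states that do not depend on which blocks are late. By (a), (c), and (d), the actions of all remaining signs are given by $\nu$. Thus, switching an $l$-block that starts in period $s$ from early to late only moves its last $m_l-m_{l-1}$ own actions. It adds $V_l(I-V_l^h)N_le_s$ to the summed action, where $V_l:=T^{2m_l}$ and
\[
N_l:=\sum_{u=m_{l-1}+1}^{m_l}\bigl(\Phi(u)-\Phi(u-1)\bigr)T^{u-m_{l-1}-1}.
\]

\textit{Step 3: Random blocks.} Draw $h$ uniformly, and tile the integers by $K$-blocks with an independent uniform offset. In every block that starts before period $1$, replace the own signs by zeros. From period $1$ on, the word is then a concatenation of zeros and complete blocks. Given $h$, an $l$-block starts in any given period with probability
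\[
\pi_l=\frac{(1-3/R)^{K-l}}{2Rm_l}\ge\frac1{4Rm_l},
\]
because $R\ge6K$. Let $\lambda_{l,h}\in[0,1]^d$, and make an $l$-block starting in period $s$ late with probability $(\lambda_{l,h})_s$. The mean summed action is a fixed vector plus
\begin{equation}\label{eq:many}
\sum_{l=1}^K\frac{\pi_l}{M}\sum_{h=1}^MV_l(I-V_l^h)N_l\lambda_{l,h}.
\end{equation}
By Step~1, the set of these vectors has cost at most $C$. By translation and scaling, the set of all vectors \eqref{eq:many} with $\|\lambda_{l,h}\|\le20R$ has cost at most $CR$.

\textit{Step 4: Choice of the coefficients.} The coefficients of $N_l$ are nonnegative and sum to $\mu_l:=\Phi(m_l)-\Phi(m_{l-1})\ge\Phi(m_l)/2$. Hence
\[
\sigma_l:=\frac{V_lN_l}{2m_l\mu_l}\sum_{r=0}^{2m_l-1}T^r
\]
is an averaging of range $5m_l$. Dropping the index $l$, we have $D\sigma=VN(I-V)/(2m\mu)$. For $f\in\cH$ with $\|f\|\le R\Phi(m)$, put
\[
g_h:=(I-V)f+\frac{V(I+V^{M-h})f}{M+1}.
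\]
Then $\|g_h\|\le\Phi(2m)+2R\Phi(m)/(R-1)\le5\Phi(m)$. The identities
\begin{align*}
\sum_{h=1}^M(I-V^h)(I-V)&=M(I-V)-V(I-V^M),\\
\sum_{h=1}^M(I-V^h)(I+V^{M-h})&=(M+1)(I-V^M)
\end{align*}
give $\sum_h(I-V^h)g_h=M(I-V)f$. Hence $D\sigma f$ is the $l$-th summand of \eqref{eq:many} for $\lambda_h:=g_h/(2m\mu\pi)$, and $\|\lambda_h\|\le20R$. Step~3 completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}
\begin{proof}
Let $d_0:=2R^K$. On the first $d_0$ periods, let $w_l$ alternate between $R^l$ entries $1$ and $R^l$ entries $-1$, and let it vanish afterwards. Since $R$ is even, $w_1,\dots,w_K$ are orthogonal. Put $c:=\sum_la^lw_l$. As $\pm p_kw_k\in\cB_k$, the objective $c^\top x$ attains the values $\pm Kd_0$ on $\cM$.

Fix a word $j$, and put $\eta_k:=y_k^j/p_k$ and $\eta_0:=0$. The normalized rooms $S_{k,t}/p_k$ and $(E_k-S_{k,t})/p_k$ start at $R^k$. In each period, one of them is updated by $b\mapsto(b-1)^+$ and the other by $b\mapsto\min\{b+1,2R^k\}$. Both therefore remain nondecreasing in $k$. By \eqref{eq:action}, $j_t\eta_{k,t}\in[0,1]$ is then nondecreasing in $k$. Consequently, the numbers
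\[
\delta_k:=\sum_{t\le d_0}|\eta_{k,t}-\eta_{k-1,t}|
\]
satisfy $\sum_k\delta_k\le d_0$.

The sum of $\eta_k$ over any interval is at most $2R^k$ in modulus. Hence $|w_l^\top\eta_k|\le2d_0R^{k-l}$ for $l>k$. For $l\le k$, comparison with $\eta_{l-1}$ gives $|w_l^\top\eta_k|\le2d_0/R+\delta_l+\dots+\delta_k$. Since $c^\top y_k^j=\sum_la^{l-k}w_l^\top\eta_k$, we obtain
\[
|c^\top y_k^j|\le\frac{2d_0a}{R-a}+\frac{4d_0}{R}+\sum_{l\le i\le k}a^{l-k}\delta_i,
\]
where the sum runs over $l$ and $i$. The first two terms total at most $6d_0a/R$. The last term, summed over all $k$, is at most $d_0(1-1/a)^{-2}$.

For a group of $K'$ storages, it follows that $|c^\top x|\le d_0(1-1/a)^{-2}+6K'd_0a/R$ on the hull of that group. Adding over the groups gives
\[
|c^\top x|\le d_0\bigl(G(1-1/a)^{-2}+6Ka/R\bigr)
\]
on $\cA_1+\dots+\cA_G$. Comparing the ranges of $c^\top x$ on this set and on $\cM$ proves the claim.
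\end{proof}

\end{document}
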